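# Optimal Growth with an Exhaustible Resource: A Short Proof via the Bellman Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Aseev, Besov and Kaniovski determined the optimal research and extraction policy in a two-sector growth model with constant population, logarithmic utility and an exhaustible resource. We give a short, self-contained proof of their theorem for all the parameters and controls that they allow. Since the state of the reduced problem never increases, the Bellman equation can be solved as a scalar initial value problem. One verification identity then gives the existence, uniqueness and form of the optimal process. Their maximum principle for the model follows by differentiation. No existence theorem or necessary condition from optimal control theory is used.

**JEL classification:** C61; O38; Q01

**Keywords:** endogenous growth, exhaustible resources, optimal synthesis, Bellman equation

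## 1 Introduction

An economy that lives on a finite stock of a resource can keep growing only if knowledge accumulates fast enough. Whether a welfare-maximizing planner would choose such a path is less clear, especially if research also consumes the resource. Aseev, Besov and Kaniovski [1, 2] settled this question for a model of the type introduced by Jones [11], with constant population and logarithmic utility. Their main result, Theorem 3 of [1], gives the unique optimal policy in feedback form.

The proof in [1] rests on necessary conditions. After a reduction to one state variable, the controls are truncated, the logarithms are regularized, and an extended velocity set is shown to be convex. This permits the use of a general existence theorem and of an infinite-horizon maximum principle (see [3]). The optimal trajectory is then singled out in the phase plane, in one case by means of the Grobman–Hartman theorem.

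The published version [2] also proceeds through an existence theorem and the maximum principle, and Besov [6] extended the model by a technological jump. More general maximum principles [4, 5] and existence theorems [7] are now available. They address the preparatory steps, but they are substantial results themselves and leave the phase-plane analysis to be done. We know of no proof of the theorem that avoids this route.

We construct the value function directly. Below an explicit threshold it is constant. Above the threshold we solve the Bellman equation for the derivative and apply Peano's theorem. The one obstacle is that the Hamiltonian may be flat in the adjoint variable where research stops. We remove it by changing the Hamiltonian in a region that the solution never enters. Apart from Peano's theorem, only calculus and Tonelli's theorem are needed.

The change of variables, the threshold and the pointwise maximizers come from [1], and we rederive them below. The verification argument is the classical one of Carathéodory and Bellman (see [8, Chapter IV]). The link between the Hamiltonian and the value in one-dimensional growth models was exploited by Skiba [12]. Hosoya [10] studies the Bellman equation of Ramsey-type models and shows that a classical solution need not be the value function. Our contribution is the construction in Lemma 2 and the resulting proof.

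Section 2 states the model, and Section 3 reduces it to one dimension. Section 4 proves the main theorem, which contains Theorems 1 and 3 of [1]. Section 5 deduces the maximum principle and the behavior of output (Theorem 2 and Proposition 1 of [1]). Section 6 is a summary.

## 2 The model

Fix $\alpha\in(0,1)$, $\eta,\theta\in(0,1]$ and positive numbers $\varkappa,\rho,L,A_0,S_0$. Throughout,
$$a=1-\eta,\qquad b=1-\theta,\qquad \beta=1-\alpha,\qquad 0^0=1 .$$
The planner assigns labor $\ell(t)$ to research (it is denoted $L^A(t)$ in [1]), and resource flows $R_1(t)$ to production and $R_2(t)$ to research. With knowledge stock $A$, the output is $Y=A^\varkappa(L-\ell)^\alpha R_1^\beta$. Problem (P) is
$$\dot A=A^\theta\ell^\eta R_2^{a},\qquad A(0)=A_0,$$
$$\ell\in[0,L),\qquad R_1>0,\qquad R_2\ge0,\qquad \int_0^\infty(R_1+R_2)\,dt\le S_0,$$
$$J=\int_0^\infty e^{-\rho t}\ln Y(t)\,dt\to\max .$$

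Admissible controls are measurable and locally bounded. Controls that agree almost everywhere are identified, and a control together with its trajectory is called a *process*. By separation of variables, each admissible control determines a unique nondecreasing trajectory $A(\cdot)$ on $[0,\infty)$.

## 3 Reduction to one state variable

Following [1], put
$$S(t)=S_0-\int_0^t(R_1+R_2)\,ds,\qquad x=\frac{S^a}{A^b},\qquad u=\frac{R_1}{S},\qquad v=\frac{R_2}{S}.\tag{1}$$
For $x>0$ and $w=(\ell,u,v)\in U=[0,L)\times(0,\infty)\times[0,\infty)$, define
$$f(x,w)=-a(u+v)x-b\,\ell^\eta v^a x^2,$$
$$g(x,w)=\varkappa\ell^\eta v^a x+\alpha\rho\ln(L-\ell)+\beta\rho\ln u-\beta(u+v).$$
Problem (P1), posed over measurable locally bounded controls with values in $U$, is
$$\dot x=f(x,w),\qquad x(0)=x_0=S_0^a/A_0^b,\qquad J_1=\int_0^\infty e^{-\rho t}g(x,w)\,dt\to\max .$$

The function $1/x$ obeys a linear equation with nonnegative coefficients. Hence every trajectory is defined on $[0,\infty)$, is nonincreasing, and stays in $(0,x_0]$. Since $g$ is bounded above on $(0,x_0]\times U$, the functional $J_1$ is well defined in $[-\infty,\infty)$.

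**Lemma 1.** *Formulas (1) give a bijection between the processes of (P) and those of (P1), under which*
$$\rho J=J_1+\varkappa\ln A_0+\beta\ln S_0 .$$

*Proof.* The function $S$ is continuous and $S(t)\ge\int_t^\infty R_1\,ds>0$, so $u$ and $v$ are locally bounded. The inverse map is given by $S=S_0\exp(-\int_0^t(u+v)\,ds)$, $R_1=uS$, $R_2=vS$. From
$$\dot A/A=\ell^\eta v^a x,\qquad \dot S/S=-(u+v)\tag{2}$$
we get $\dot x=f(x,w)$ and, by Tonelli's theorem,
$$\rho\int_0^\infty e^{-\rho t}\ln A\,dt=\ln A_0+\int_0^\infty e^{-\rho t}\ell^\eta v^a x\,dt,$$
$$\rho\int_0^\infty e^{-\rho t}\ln S\,dt=\ln S_0-\int_0^\infty e^{-\rho t}(u+v)\,dt .$$
The first quantity is finite, because $\dot A/A\le A_0^{-b}L^\eta(1+R_2)$. Together with $\ln R_1\le R_1$, this shows that $J$ is well defined in $[-\infty,\infty)$.

If the second quantity is finite, substituting $\ln R_1=\ln u+\ln S$ gives the identity. If it is $-\infty$, both sides of the identity are $-\infty$. For $J_1$ this follows from $\rho\ln u-(u+v)\le\mathrm{const}-(u+v)/2$. For $J$ it follows from $\ln R_1\le\frac12\ln S+R_1/\sqrt S$ and $\int_0^\infty R_1/\sqrt S\,dt\le2\sqrt{S_0}$. ∎

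## 4 The Bellman equation and the optimal synthesis

Let $I$ be the open interval of those $\phi$ for which $\beta+a\phi>0$ and $\varkappa-b\phi>0$. It contains $0$. For $x>0$ and $\phi\in I$, write
$$c=\beta+a\phi,\qquad \zeta=(\varkappa-b\phi)x .$$
The Hamilton–Pontryagin function with adjoint variable $\phi/x$ is
$$\mathcal H(x,w,\phi)=g+\frac{\phi}{x}f=\zeta\ell^\eta v^a-c(u+v)+\alpha\rho\ln(L-\ell)+\beta\rho\ln u .$$
Put
$$\bar x=\frac{(\alpha\rho)^\eta\beta^a}{(\eta L)^\eta a^a\varkappa},$$
$$z(x,\phi)=\frac{\eta L}{\alpha\rho}\,\zeta^{1/\eta}\Big(\frac ac\Big)^{a/\eta}=\left[\frac{x}{\bar x}\cdot\frac{1-b\phi/\varkappa}{(1+a\phi/\beta)^{a}}\right]^{1/\eta},\qquad Z=\max\{1,z\}.\tag{3}$$

For fixed $\ell$, the function $\zeta\ell^\eta v^a-cv$ has the unique maximizer $v=\ell(a\zeta/c)^{1/\eta}$, and its maximum is $\alpha\rho z\ell/L$. It remains to maximize the strictly concave functions $z\ell/L+\ln(L-\ell)$ and $\beta\rho\ln u-cu$. Thus $\mathcal H$ has a unique maximizer $\hat w(x,\phi)\in U$, with components
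$$\hat\ell=L\Big(1-\frac1Z\Big),\qquad \hat u=\frac{\beta\rho}{c},\qquad \hat v=\frac{a\alpha\rho(Z-1)}{\eta c}.\tag{4}$$
With $C=\alpha\ln L+\beta(\ln\rho-1)$, the maximum is
$$H(x,\phi)=\rho\big[C+\alpha(Z-1-\ln Z)-\beta\ln(1+a\phi/\beta)\big].\tag{5}$$

The function $H$ is $C^1$, since $Z-1-\ln Z$ is a $C^1$ function of $z$. For fixed $w=\hat w(x,\phi)$, the difference $H-\mathcal H(\cdot,w,\cdot)$ has a minimum at $(x,\phi)$. So $H$ and $\mathcal H(\cdot,w,\cdot)$ have the same partial derivatives there. In particular,
$$xH_\phi=f(x,\hat w)\le0,\quad\text{with strict inequality if }\eta\theta<1\text{ and }z>1.\tag{6}$$
The Hamiltonian system is
$$\dot x=xH_\phi=f(x,\hat w),\qquad \dot\phi=\rho\phi-xH_x=\rho\phi-\zeta\hat\ell^{\,\eta}\hat v^{\,a}.\tag{7}$$
This is system (51) of [1]. Its restriction to $\{\phi\ge0,\ z\ge1\}$ is system (61) of [1].

**Theorem 1 (existence and optimal synthesis).** *For all parameters as in Section 2, problems (P1) and (P) each have exactly one optimal process, and these correspond under (1). There is a continuous function $\phi_*:(0,\infty)\to I\cap[0,\infty)$, independent of $x_0$, such that a process in (P1) is optimal if and only if*
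$$w(t)=w_*(x(t))\ \text{ a.e.},\qquad\text{where}\quad w_*(x)=(\ell_*,u_*,v_*)=\hat w(x,\phi_*(x)).$$

**(a)** *If $\eta=\theta=1$, then $x_*(t)\equiv1$ and the optimal control is the constant $(\max\{0,L-\alpha\rho/\varkappa\},\rho,0)$.*

**(b)** *Let $\eta\theta<1$. The graph of $\phi_*$ over $(\bar x,\infty)$ lies in $\{z>1\}$. It is the unique trajectory of (7) in $(\bar x,\infty)\times I$ that reaches or tends to $(\bar x,0)$. With $c$ and $\zeta$ evaluated at $(x,\phi_*(x))$, the following hold.*

**(b.1)** *For $x\le\bar x$ we have $\phi_*(x)=0$ and $w_*(x)=(0,\rho,0)$.*

**(b.2)** *If $\eta=1$, then $w_*(x)=(L-\alpha\rho/\zeta,\rho,0)$ for $x>\bar x$. The optimal trajectory is constant if $x_0\le\bar x$. Otherwise it decreases strictly and tends to $\bar x$ as $t\to\infty$.*

**(b.3)** *If $\eta<1$, then for $x>\bar x$*
$$\ell_*=L-\frac{\alpha\rho\,(c/a)^{a/\eta}}{\eta\,\zeta^{1/\eta}},\qquad u_*=\frac{\beta\rho}{c},\qquad v_*=L\Big(\frac{a\zeta}{c}\Big)^{1/\eta}-\frac{a\alpha\rho}{\eta c}.$$
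*For every $x_0>0$, the optimal trajectory decreases strictly and tends to $0$ as $t\to\infty$.*

We first solve the Bellman equation and then verify that the solution is the value function. We use Peano's theorem in the following form [9, Chapter II, Theorems 2.1 and 3.1]. *An ordinary differential equation with continuous right-hand side on an open set has a solution through every point. This solution extends to the right to a maximal interval, and if that interval is bounded, the graph leaves every compact subset of the open set.*

**Lemma 2.** *There is a function $V\in C^1(0,\infty)$ such that $\phi_*(x):=xV'(x)\in I\cap[0,\infty)$ and*
$$\rho V(x)=H(x,\phi_*(x)),\qquad x>0.\tag{8}$$
*On $(0,\bar x]$ we have $V=C$. On $(\bar x,\infty)$ the function $\phi_*$ is $C^1$ and $z(x,\phi_*(x))>1$.*

*Proof.* If $\eta=\theta=1$, then $z=x/\bar x$ and $H$ does not depend on $\phi$, so we take $V=H/\rho$.

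Let $\eta\theta<1$. Replace the first $Z$ in (5) by $z$; that is, define
$$G(x,\phi)=\alpha(z-1-\ln Z)-\beta\ln(1+a\phi/\beta).$$
Then $H=\rho(C+G)$ wherever $z\ge1$.

As $z$ runs over $(0,\infty)$, the expression $z-1-\ln Z$ increases strictly from $-1$ to $\infty$, and it vanishes at $z=1$. As $\phi$ runs over $I$, the quantity $z(x,\phi)$ decreases strictly from $\infty$ to $0$. Hence $G(x,\cdot)$ is strictly decreasing and takes every value $W>-\alpha$. Also, $G(\cdot,0)$ is strictly increasing and $G(\bar x,0)=0$.

For $x>0$ and $W>-\alpha$, let $\Phi(x,W)\in I$ be the root of $G(x,\phi)=W$. The function $\Phi$ is continuous, because the sets $\{\Phi\gtrless\phi\}=\{G(x,\phi)\gtrless W\}$ are open for each $\phi\in I$. By Peano's theorem, the problem
$$xW'(x)=\Phi(x,W(x)),\qquad W(\bar x)=0\tag{9}$$
has a solution on a maximal interval $[\bar x,X)$. Put $\phi_*=xW'$. Then $W(x)=G(x,\phi_*(x))$ and $\phi_*(\bar x)=0$.

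We claim that $\phi_*\ge0$. Otherwise there are $x_1<x_2$ with $\phi_*(x_1)=0$ and $\phi_*<0$ on $(x_1,x_2]$. This leads to the contradiction
$$W(x_2)<W(x_1)=G(x_1,0)<G(x_2,0)<G(x_2,\phi_*(x_2))=W(x_2).$$
Consequently $W$ is nondecreasing and $0\le W(x)\le G(x,0)$. Therefore $X=\infty$.

Let $x>\bar x$. If $W(x)=0$, then $W$ vanishes on $[\bar x,x]$. In that case $\phi_*(x)=0$ and $W(x)=G(x,0)>0$, which is absurd. So $G(x,\phi_*(x))=W(x)>0$. Since $\phi_*\ge0$, this forces $z(x,\phi_*(x))>1$. Thus $V=C+W$ satisfies (8) for $x>\bar x$, and $\phi_*$ is $C^1$ there by (6) and the implicit function theorem.

Finally, put $V=C$ on $(0,\bar x]$. The extended function is $C^1$ because $\phi_*(\bar x)=0$. It satisfies (8) on $(0,\bar x]$ because $z(x,0)\le1$ there. ∎

*Proof of Theorem 1.* Take $V$ and $\phi_*$ from Lemma 2. The formulas for $w_*$ in (a) and (b) are instances of (4).

*Step 1: verification.* For any process in (P1), let
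$$\Delta(t)=H\big(x(t),\phi_*(x(t))\big)-\mathcal H\big(x(t),w(t),\phi_*(x(t))\big)\ge0 .$$
By (8), $\frac{d}{dt}\big[e^{-\rho t}V(x(t))\big]=-e^{-\rho t}(g+\Delta)$ almost everywhere. Since $V$ is bounded on $(0,x_0]$, integration gives
$$J_1=V(x_0)-\int_0^\infty e^{-\rho t}\Delta(t)\,dt,\tag{10}$$
where both sides may be $-\infty$. The maximizer (4) is unique. Hence $J_1\le V(x_0)$, with equality if and only if $w(t)=w_*(x(t))$ almost everywhere.

*Step 2: the closed-loop equation.* The function $F(x)=f(x,w_*(x))$ is continuous and nonpositive. As long as $F(x(t))<0$, a solution of $\dot x=F(x)$, $x(0)=x_0$, is uniquely determined by
$$t=\int_{x(t)}^{x_0}\frac{d\xi}{|F(\xi)|}.\tag{11}$$
There are three cases.

- If $\eta=\theta=1$, then $F=0$ and $x(t)\equiv x_0=1$.
- If $\eta<1$, then $F<0$ everywhere and $F(x)=-a\rho x$ on $(0,\bar x]$. The integral in (11) diverges at $0$, so $x(t)$ exists for all $t$ and decreases to $0$.
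- If $\eta=1>\theta$, then $F=0$ on $(0,\bar x]$, so for $x_0\le\bar x$ the only solution is constant. For $x>\bar x$ we have $1<z\le x/\bar x$, whence
$$0<-F(x)=bLx^2(1-1/z)\le bLx(x-\bar x).$$
For $x_0>\bar x$ the integral in (11) therefore diverges at $\bar x$, and $x(t)$ decreases to $\bar x$ as $t\to\infty$.

In each case there is exactly one solution $x_*(\cdot)$ on $[0,\infty)$. The control $w_*(x_*(\cdot))$ is continuous and hence admissible. By Step 1, this is the unique optimal process in (P1). Lemma 1 transfers the conclusion to (P).

*Step 3: the Hamiltonian trajectory.* Differentiating (8) gives
$$\phi_*'(x)\,xH_\phi=\rho\phi_*(x)-xH_x,\qquad x\ne\bar x,\tag{12}$$
where the derivatives of $H$ are taken at $(x,\phi_*(x))$. So $(x_*,\phi_*(x_*))$ solves (7) whenever $x_*\ne\bar x$. If $\eta\theta<1$, Step 2 shows that the graph of $\phi_*$ over $(\bar x,\infty)$ is a trajectory that reaches or tends to $(\bar x,0)$.

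Conversely, let $(x(t),\phi(t))$ solve (7) in $(\bar x,\infty)\times I$ and tend to $(\bar x,0)$ as $t\uparrow\tau\le\infty$. Put
$$D=H(x,\phi)-\rho V(x)=H(x,\phi)-H(x,\phi_*(x)).$$
By (7),
$$\dot D=\rho\,(\phi-\phi_*(x))\,H_\phi(x,\phi).$$
Since $H_\phi\le0$, we have $D\dot D\ge0$. Thus $D^2$ is nondecreasing and tends to $0$, so $D\equiv0$. By (6), the function $H(x,\cdot)$ is nonincreasing and has a negative derivative at $\phi_*(x)$. Hence $\phi=\phi_*(x)$. ∎

We did not need a uniqueness theorem for (9). It follows afterwards, since (10) identifies $C+W$ with the value function for any solution $W$.

## 5 The maximum principle and the dynamics of output

This section is not needed for Theorem 1. It shows that two further results of [1] follow from the same construction. Let $\mathcal M(x,w,p)=g(x,w)+pf(x,w)$ and $M(x,p)=\sup_{w\in U}\mathcal M(x,w,p)$. Below, $f$, $g$ and their derivatives are evaluated along the optimal process.

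**Theorem 2 (maximum principle).** *The function $p(t)=V'(x_*(t))$ is nonnegative and bounded, and the following hold for all $t\ge0$:*

(i) $\dot p=\rho p-g_x-pf_x$ *and* $\mathcal M(x_*,w_*(x_*),p)=M(x_*,p)$;

(ii) $M(x_*(t),p(t))=\rho e^{\rho t}\int_t^\infty e^{-\rho s}g\,ds$;

(iii) $p(t)=e^{\rho t-y(t)}\int_t^\infty e^{-\rho s+y(s)}g_x\,ds$, *where* $y(t)=\int_0^t f_x\,ds\le0$.

*Proof.* The function $V'$ is continuous, nonnegative, and zero on $(0,\bar x]$. So $p$ is nonnegative and bounded. The maximum condition is the definition of $w_*$. Assertion (ii) follows from (8) and from (10) applied with the initial state $x_*(t)$.

By (12), $\phi=x_*p$ satisfies the second equation in (7) whenever $x_*\ne\bar x$. If $x_*=\bar x$ at a single instant, the equation holds there too, by continuity. The only other possibility is $x_*\equiv\bar x$, and then both sides of the equation vanish. Substituting
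$$\dot\phi=pf+x_*\dot p,\qquad x_*H_x=x_*g_x+x_*pf_x-pf$$
completes the proof of (i).

Finally, (i) gives $\frac{d}{dt}(e^{-\rho t+y}p)=-e^{-\rho t+y}g_x$. Here $p$ is bounded, and $y\le0$ because $f_x\le0$. Integrating over $[t,\infty)$ gives (iii). ∎

The next statement contains Proposition 1 of [1] and makes its condition on the initial state explicit.

**Proposition 1.** *Along the optimal process, $R_1(t)=R_1(0)e^{-\rho t}$. If $\eta\theta<1$, then $A$ is bounded and $Y(t)\to0$, but $\dot Y(t)>0$ as long as*
$$x_*(t)>\bar x\,\max\Big\{1,\ \frac{\eta}{\alpha}\,e^{a\eta/\beta}\Big\}.$$

*Proof.* Put $k=\alpha(Z-1)/\eta$. By (5), $xH_x=\rho k$. So (2), (4) and (7) give
$$\dot\phi=\rho(\phi-k),\qquad c(u+v)=\rho(\beta+ak),\qquad \frac{\dot A}{A}=\frac{\rho k}{\varkappa-b\phi}.$$
Hence $\dot c/c=\rho-u-v$, and $R_1=\beta\rho S/c$ satisfies $\dot R_1=-\rho R_1$.

Let $\eta\theta<1$. If $\eta<1$, research stops in finite time. If $\eta=1$, then $A^{-b}=x_*\ge\min\{x_0,\bar x\}$. In both cases $A$ is bounded, and so $Y\to0$.

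Now let $x_*(t)>\bar x$, and put $m=\varkappa z/(\varkappa-b\phi)$. Then $m\ge z>1$. Logarithmic differentiation of (3) gives
$$\eta\,\frac{\dot z}{z}=\frac{\dot\zeta}{\zeta}-a\frac{\dot c}{c}=\rho\Big(\eta-\frac{\varkappa}{\varkappa-b\phi}\Big).$$
Since $Y=A^\varkappa(L/z)^\alpha R_1^\beta$, we obtain
$$\frac{\dot Y}{Y}=\rho\Big(\frac{\alpha m}{\eta}-1\Big).$$
From (5), (8) and $V\ge C$ we get $\beta\ln(1+a\phi/\beta)\le\alpha z\le\alpha m$. Then (3) gives $x_*/\bar x\le m\,e^{a\alpha m/\beta}$. The stated lower bound on $x_*$ therefore forces $m>\eta/\alpha$. ∎

## 6 Summary

The optimal policy is determined by the scalar initial value problem (9), and its optimality and uniqueness follow from the single identity (10). The model allows this because its state never increases. That fact makes the Hamiltonian monotone in the adjoint variable, and it disposes of the boundary term at infinity.

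The qualitative conclusions are those of [1]. If research needs the resource ($\eta<1$) or has weak scale effects ($\theta<1$), optimal output tends to zero, although it grows at first when $x_0$ is large. If $\eta=\theta=1$, Theorem 1(a) gives
$$\dot Y/Y=\varkappa\ell_*-\beta\rho=\max\{\varkappa L,\alpha\rho\}-\rho,$$
so growth is sustained exactly when $\varkappa L>\rho$. The discussion after Theorem 3 in [1] gives the condition $\varkappa L>\rho(\alpha+\varkappa\beta)$ instead. The two agree when $\varkappa=1$, and the difference does not affect the theorems of [1].
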